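\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kk}{{(k)}}
\newcommand{\gm}{\gamma_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Theorem}{Theorem}

\title{A Short Proof of Linear Convergence\\ for Stochastic Frank-Wolfe Variants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
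\noindent We give a short, self-contained proof of the theorem of Goldfarb, Iyengar and Zhou that the Away-step Stochastic Frank-Wolfe algorithm (ASFW) converges linearly in expectation. In place of empirical process theory, the proof uses the variance of a sample mean and a potential that weights the optimality gap by the number of active vertices. The hypotheses, the algorithm and the batch sizes are unchanged, and the rate improves from $(1-\beta)^{(k-1)/2}$, with $\beta<\rho$, to $(1-\rho)^k$. The same one-step inequality proves their theorem for the pairwise algorithm (PSFW).
\end{abstract}

\section{Introduction}

\textbf{Motivation.} Goldfarb, Iyengar and Zhou \cite{GIZ17} showed that the away-step Frank-Wolfe algorithm keeps its linear rate when gradients are estimated from geometrically growing batches. The obstacle is the \emph{drop step}, which removes a vertex from the representation of the iterate and may make almost no progress. Whether it occurs depends on the current batch, so the contraction factor of an iteration is correlated with its noise. The proof in \cite{GIZ17} follows the optimality gaps of the successive sampled objectives. It compares these objectives uniformly over the polytope by bracketing numbers and Hoeffding's inequality, and it determines the worst placement of the drop steps by a rearrangement lemma. None of this turns out to be necessary.

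\medskip\noindent\textbf{Contribution.} We prove the main result of \cite{GIZ17}, its Theorem 1, in a stronger form. We follow the true optimality gap throughout. A single trial step shows that, on every sample path, an iteration either contracts the gap up to a sampling error, or removes a vertex and decreases the gap. After the gap is multiplied by a weight in $[1,2]$ that depends on the number of active vertices, these two alternatives become the same inequality, with a deterministic contraction factor. It remains to take expectations. The geometric inequality that \cite{GIZ17} imports from \cite{BS15} is proved here as well, by writing down one feasible point. Apart from elementary convexity and probability, we use only the descent lemma.

\medskip\noindent\textbf{Related Work.} The Frank-Wolfe algorithm appeared in \cite{FW56}, and away steps in \cite{Wol70}. Linear rates over polytopes were obtained in \cite{GM86} under conditions on the minimizer, and in \cite{GH13,LJJ15,BS15} without them. Combining geometric batch growth with a linearly convergent method is a standard device; see \cite{FS12}. Lafond, Wai and Moulines \cite{LWM15} analyze an online away-step method as a method with inexact gradients. We share that viewpoint; their step sizes are prescribed and their rate is sublinear. An earlier paper of Goldfarb, Iyengar and Zhou \cite{GIZ16} obtains a linear rate by assuming that the probability of a drop step decays geometrically. Palmieri et al.\ \cite{PRSV26} prove sublinear rates for inexact away-step and pairwise methods on nonconvex problems, after capping the number of consecutive swap steps. The monograph \cite[Section 4.1.3]{BCC22} presents the ASFW result and refers to \cite{GIZ17} for details. We know of no proof other than the original, and Table \ref{tab} compares the two.

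Several of our ingredients are borrowed. The inequality of Lemma \ref{geometry} is due to Beck and Shtern \cite{BS15}. Our proof is a primal counterpart of their duality argument, and we claim no novelty for averaging over the active vertices. A trial step proportional to the distance from the minimizer is in the spirit of \cite{GH13}. Our potential is an amortized form of the usual count of drop steps \cite{LJJ15,BS15}, and the count of swap steps in Theorem \ref{psfw} is that of \cite{LJJ15}.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Proof in \cite{GIZ17}} & \textbf{This paper}\\
\hline
Geometry & cited from \cite{BS15} & one feasible point\\
Sampling error & bracketing, union bound, Hoeffding & variance of a sample mean\\
One iteration & four cases & one trial step\\
Drop steps & unrolling and rearrangement & a bounded weight\\
\hline
Rate & $(1-\beta)^{(k-1)/2}$, $\beta<\rho$ & $(1-\rho)^k$\\
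Stochastic gradients & $O(\epsilon^{-4\eta})$ & $O(\epsilon^{-2})$\\
\hline
\end{tabular}
\caption{The two analyses of ASFW. Here $\eta=\log(1-\rho)/\log(1-\beta)$. It is stated in \cite{GIZ17} that $\eta<1$, but $\beta<\rho$ gives $\eta>1$.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Problem description.} The problem is
\begin{equation}
\min_{\bx\in\cP}\Big\{F(\bx)=\frac1n\sum_{i=1}^n f_i(\bx)\Big\},\qquad
\cP=\{\bx\in\mathbb{R}^p:\mb{C}\bx\le\mb{b}\}. \tag{P1}\label{P1}
\end{equation}
Here $\cP$ is a polytope with vertex set $V$ and diameter $D>0$. Each $f_i:\mathbb{R}^p\to\mathbb{R}$ is $\sigma_i$-strongly convex and has an $L_i$-Lipschitz gradient. Put $\sigma_F=\min_i\sigma_i$ and $L_F=\max_iL_i$, so that $0<\sigma_F\le L_F$. Let $\bx^*$ be the minimizer and $F^*=F(\bx^*)$. The variance bound
\[
s^2=\max_{\bx\in\cP}\frac1n\sum_{i=1}^n\norm{\nabla f_i(\bx)-\nabla F(\bx)}^2
\]
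is finite because $\cP$ is compact. As in \cite{BS15,GIZ17}, let $\Omega=\zeta/\phi$. Here $\zeta$ is the smallest positive slack $b_i-\mb{C}_i\bv$ of a constraint at a vertex, and $\phi$ is the largest norm of a row $\mb{C}_i$ that has positive slack at some vertex. The \emph{descent lemma} is the inequality $f(\by)\le f(\bx)+\ip{\nabla f(\bx)}{\by-\bx}+\frac L2\norm{\by-\bx}^2$, valid whenever $\nabla f$ is $L$-Lipschitz.

\medskip\noindent\textbf{The Frank-Wolfe algorithm and its variants.} These methods store the iterate as a convex combination $\bx=\sum_{\bv\in V}\mu_\bv\bv$. The support $U$ of $\bmu$ is the \emph{active set}. A Frank-Wolfe step moves toward the vertex $\bp$ that is best for the linearized objective. An away step moves away from the worst active vertex $\bu$. A pairwise step transfers weight from $\bu$ to $\bp$.

\section{Stochastic Frank-Wolfe Variants}

Algorithm \ref{alg} restates the two methods of \cite{GIZ17}. We write $\mb{1}_\bv$ for the weight vector concentrated on $\bv$, and we omit the index $k$ from quantities used within a single iteration. Ties are broken by a fixed rule.

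\begin{algorithm}[H]
\caption{ASFW and PSFW}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a vertex $\bx^{(1)}$, with $\bmu^{(1)}=\mb{1}_{\bx^{(1)}}$, and batch sizes $m^\kk$.
\FOR{$k=1,2,\ldots$}
\STATE Write $\bx=\bx^\kk$ and $\bmu=\bmu^\kk$, and let $U^\kk$ be the support of $\bmu$.
\STATE Draw fresh independent uniform indices $\xi_1,\ldots,\xi_{m^\kk}\in\{1,\ldots,n\}$.
\STATE Put $F^\kk=\frac1{m^\kk}\sum_jf_{\xi_j}$, \ $\bg=\nabla F^\kk(\bx)$ \ and \ $L^\kk=\frac1{m^\kk}\sum_jL_{\xi_j}$.
\STATE Choose $\bp\in\arg\min_{\bv\in V}\ip{\bg}{\bv}$ and $\bu\in\arg\max_{\bv\in U^\kk}\ip{\bg}{\bv}$.
\STATE Put $(\bd,\boldsymbol{\delta},\gm)=\begin{cases}
(\bp-\bx,\ \mb{1}_\bp-\bmu,\ 1)&\text{in ASFW, if }\ip{\bg}{\bp-\bx}\le\ip{\bg}{\bx-\bu},\\
(\bx-\bu,\ \bmu-\mb{1}_\bu,\ \mu_\bu/(1-\mu_\bu))&\text{in ASFW, otherwise},\\
(\bp-\bu,\ \mb{1}_\bp-\mb{1}_\bu,\ \mu_\bu)&\text{in PSFW}.
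\end{cases}$
\STATE Put $\gamma=\min\{-\ip{\bg}{\bd}/(L^\kk\norm{\bd}^2),\ \gm\}$, with $\gamma=0$ if $\bd=\mb{0}$.
\STATE Put $\bx^{(k+1)}=\bx+\gamma\bd$ and $\bmu^{(k+1)}=\bmu+\gamma\boldsymbol{\delta}$.
\STATE Optionally, apply a Carath\'eodory reduction to $\bmu^{(k+1)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent A Carath\'eodory reduction either leaves the weights alone or represents the same point on a proper subset of the active set, and it leaves at most $p+1$ active vertices. Let $N=p+1$ if the reduction is used and $N=|V|$ otherwise, so that $|U^\kk|\le N$. Note that $0<\gm<\infty$, because ASFW takes a Frank-Wolfe step when $\mu_\bu=1$. Note also that $\bx+\gm\bd\in\cP$ and $\norm{\bd}\le D$, whence
\begin{equation}\label{length}
\gamma\norm{\bd}\le\gm\norm{\bd}\le D\min\{1,\gm\}.
\end{equation}
The step size in line 8 is the one analyzed in \cite{GIZ17}. That paper also permits a line search, which we cover at the end of Section \ref{sec:proof}.

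\section{Convergence Proof}\label{sec:proof}

Three lemmas lead to the main theorem. They concern the polytope, the sampling error and a single iteration, and they apply to both algorithms. Throughout, $h_k=F(\bx^\kk)-F^*$.

\begin{Lemma}\label{geometry}
For $U\subseteq V$, $\bx\in\operatorname{conv}U$, $\by\in\cP$ and $\bg\in\mathbb{R}^p$,
\[
\ip{\bg}{\bx-\by}\le\frac{|U|}{\Omega}\,\norm{\bx-\by}\max_{\bu\in U,\,\bv\in V}\ip{\bg}{\bu-\bv}.
\]
Moreover, $\Omega\le D$.
\end{Lemma}
\begin{proof}
We may assume $\by\ne\bx$. Let $\mb{c}$ be the average of the points of $U$. We claim that
\[
\bz=\mb{c}+\frac{\Omega}{|U|}\,\frac{\by-\bx}{\norm{\by-\bx}}
\]
lies in $\cP$. If constraint $i$ is tight on all of $U$, then it is tight at $\mb{c}$ and at $\bx$, so $\mb{C}_i(\by-\bx)\le0$ and $\mb{C}_i\bz\le b_i$. Otherwise its slack at $\mb{c}$ is at least $\zeta/|U|$, while $\mb{C}_i(\bz-\mb{c})\le\phi\Omega/|U|=\zeta/|U|$. This proves the claim. Hence $\ip{\bg}{\mb{c}-\bz}\le\max_{\bu\in U,\bv\in V}\ip{\bg}{\bu-\bv}$, which is the stated inequality. Taking $|U|=1$ gives $\Omega=\norm{\bz-\mb{c}}\le D$.
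\end{proof}

\noindent Define
\begin{equation}\label{rho}
\rho=\frac{\Omega^2\sigma_F}{16N^2L_FD^2}\le\frac1{16N^2},\qquad S=sD+\tfrac12L_FD^2 .
\end{equation}
This is the $\rho$ of \cite{GIZ17}; the upper bound shows that the minimum with $1/2$ taken there has no effect. At iteration $k$, the step size $\gamma$ minimizes over $[0,\gm]$ the convex function
\[
Q(t)=t\ip{\bg}{\bd}+\tfrac12L^\kk t^2\norm{\bd}^2 .
\]

\begin{Lemma}\label{noise}
At iteration $k$ there is a random variable $\varepsilon_k\ge D\norm{\bg-\nabla F(\bx)}$ with $\E\varepsilon_k\le S/\sqrt{m^\kk}$ such that
\begin{align}
Q(t)&\le t\ip{\bg}{\bd}+\tfrac12L_FD^2t^2+t\varepsilon_k\qquad\text{for all }t\ge0,\label{model}\\
h_{k+1}&\le h_k+Q(\gamma)+\min\{1,\gm\}\,\varepsilon_k.\label{descent}
\end{align}
\end{Lemma}
\begin{proof}
Let $\bar L=\frac1n\sum_iL_i$, which is a Lipschitz constant for $\nabla F$, and take
\[
\varepsilon_k=D\norm{\bg-\nabla F(\bx)}+\tfrac12D^2|L^\kk-\bar L|.
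\]
Inequality \eqref{model} is immediate; its last term is needed only for line search. With $\ell=\gamma\norm{\bd}$, the descent lemma gives
\[
h_{k+1}-h_k\le\gamma\ip{\nabla F(\bx)}{\bd}+\tfrac12\bar L\ell^2\le Q(\gamma)+\ell\norm{\bg-\nabla F(\bx)}+\tfrac12\ell^2|L^\kk-\bar L|,
\]
so \eqref{descent} follows from \eqref{length}. Given the earlier batches, $\bg$ and $L^\kk$ are means of $m^\kk$ independent samples, with expectations $\nabla F(\bx)$ and $\bar L$. Their mean squared errors are therefore at most $s^2/m^\kk$ and $L_F^2/m^\kk$. Jensen's inequality now gives the bound on $\E\varepsilon_k$.
\end{proof}

\begin{Lemma}\label{step}
On every sample path, each iteration $k$ satisfies at least one of the following:
\[
\textup{(A)}\quad h_{k+1}\le(1-4\rho)h_k+2\varepsilon_k;\qquad\qquad
\textup{(B)}\quad \gamma=\gm<1\ \text{ and }\ h_{k+1}<h_k .
\]
\end{Lemma}
\begin{proof}
ASFW takes the better of two directions whose sum is $\bp-\bu$, and PSFW takes $\bp-\bu$ itself. In both cases $\ip{\bg}{\bd}\le\frac12\ip{\bg}{\bp-\bu}\le0$. With $r=\norm{\bx-\bx^*}$, Lemma \ref{geometry} thus gives
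\[
\frac{2Nr}{\Omega}\ip{\bg}{\bd}\le\ip{\bg}{\bx^*-\bx}.
\]
Consider the trial step
\[
\tau=4\rho\cdot\frac{2Nr}{\Omega}=\frac{\sigma_F\,\Omega\, r}{2NL_FD^2}\le\frac12 .
\]
Multiplying the two expressions for $\tau$ shows that $L_FD^2\tau^2=4\rho\sigma_Fr^2$. By \eqref{model}, and then by the strong convexity of $F$ and the lower bound on $\varepsilon_k$,
\[
Q(\tau)\le4\rho\Big(\ip{\bg}{\bx^*-\bx}+\frac{\sigma_F}2r^2\Big)+\tau\varepsilon_k
\le4\rho(\varepsilon_k-h_k)+\tau\varepsilon_k\le\varepsilon_k-4\rho h_k .
\]
Put $w=\gm$ if $\gamma=\gm<1$, and $w=1$ otherwise. Then $Q(\gamma)\le Q(t)$ for all $t\in[0,w]$. Indeed, either $w\le\gm$, or else $\gamma<\gm$, in which case $\gamma$ minimizes the convex function $Q$ on all of $[0,\infty)$. Since $Q(0)=0$, convexity gives $Q(\gamma)\le Q(w\tau)\le wQ(\tau)$. As $\min\{1,\gm\}\le w$, inequality \eqref{descent} yields
\[
h_{k+1}\le h_k+w\,(2\varepsilon_k-4\rho h_k),\qquad 0<w\le1 .
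\]
This implies (A) if $w=1$ or $2\varepsilon_k-4\rho h_k\ge0$, and it implies (B) otherwise.
\end{proof}

\begin{Theorem}\label{asfw}
Apply ASFW to \eqref{P1} with $m^\kk=\lceil(1-\rho)^{-2k-2}\rceil$. Then for every $k\ge1$,
\[
\E\{F(\bx^{(k+1)})-F^*\}\le C(1-\rho)^k,\qquad\text{where } C=\max\{h_1,\,4S/\rho\}.
\]
In particular, the bound $C(1-\beta)^{(k-1)/2}$ of \cite[Theorem 1]{GIZ17} holds for every $0<\beta<\rho$.
\end{Theorem}
\begin{proof}
Let $\theta=1-2\rho$ and
\[
W_k=\theta^{\,1-|U^\kk|}\,h_k .
\]
By \eqref{rho} we have $\theta^N\ge1-2\rho N\ge\frac12$, so the weight $\theta^{1-|U^\kk|}$ lies in $[1,2]$. We claim that, on every sample path,
\begin{equation}\label{potential}
W_{k+1}\le\theta W_k+4\varepsilon_k .
\end{equation}
In case (A) we have $h_{k+1}\le\theta^2h_k+2\varepsilon_k$. At most one vertex becomes active, so the weight grows by a factor of at most $\theta^{-1}$, and \eqref{potential} follows. In case (B) the step is an away step that removes $\bu$ from the active set. The weight is multiplied by at most $\theta$ and the gap decreases, so \eqref{potential} holds again.

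Taking expectations and using Lemma \ref{noise} gives
\[
\E W_{k+1}\le(1-2\rho)\,\E W_k+4S(1-\rho)^{k+1}\le(1-2\rho)\,\E W_k+\rho\,C(1-\rho)^{k-1}.
\]
Since $W_1=h_1\le C$, induction yields $\E h_{k+1}\le\E W_{k+1}\le C(1-\rho)^k$.
\end{proof}

\noindent\textbf{Remark:} The type of step does not appear in \eqref{potential}. This is why the dependence between drop steps and noise never has to be examined.

\begin{Corollary}\label{as}
In the setting of Theorem \ref{asfw}, $h_k/(1-\omega)^k\to0$ almost surely for every $0<\omega<\rho$.
\end{Corollary}
\begin{proof}
The nonnegative series $\sum_kh_k/(1-\omega)^k$ has finite expectation, so it converges almost surely.
\end{proof}

\begin{Corollary}\label{count}
In the setting of Theorem \ref{asfw}, ASFW reaches an expected gap of at most $\epsilon$ with $O(\log(1/\epsilon))$ linear optimizations and $O(\epsilon^{-2})$ stochastic gradients.
\end{Corollary}
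\begin{proof}
The first $k$ with $C(1-\rho)^k\le\epsilon$ has $(1-\rho)^{-k}=O(1/\epsilon)$, and $\sum_{i\le k}m^{(i)}=O((1-\rho)^{-2k})$.
\end{proof}

\noindent In PSFW, a step of type (B) may swap one active vertex for another, so we use a different weight. The proof of \cite[Theorem 2]{GIZ17} invokes the deterministic bound on the number of swap steps. That bound rests on the monotone decrease of the objective, which can fail with sampled gradients. The strict decrease in (B) supplies what is needed.

\begin{Theorem}\label{psfw}
Let $\kappa=2\rho$ and $T=3\,|V|!$. Apply PSFW to \eqref{P1} with $m^\kk=\lceil(1-\kappa)^{-2k-2}\rceil$. Then for every $k\ge1$,
\[
\E\{F(\bx^{(k+1)})-F^*\}\le(2h_1+8S/\kappa)\,(1-\kappa)^{k/T}.
\]
This implies \cite[Theorem 2]{GIZ17}, which has the same $\kappa$, a base larger than $1-\kappa$, and the exponent $k/(T+1)$.
\end{Theorem}
\begin{proof}
Call an iteration \emph{exceptional} if (A) fails, so that (B) holds. Let $R_k$ be the number of consecutive exceptional iterations immediately before iteration $k$. Along such a run the gap strictly decreases, so its $R_k+1$ weight vectors are distinct. Each step of the run moves all the weight of $\bu$ to $\bp$. Thus each iteration of the run either lowers $|U|$ or exchanges two entries of $\bmu$. The vectors in the run with $|U|=j$ are therefore rearrangements of one another, and
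\[
R_k+1\le\sum_{j=1}^{|V|}\frac{|V|!}{(|V|-j)!}\le T .
\]
Now let $\theta=(1-\kappa)^{1/T}$ and $W_k=\theta^{R_k}h_k$, so that $W_1=h_1$ and $h_k\le W_k/(1-\kappa)\le2W_k$. An exceptional iteration gives $W_{k+1}\le\theta W_k$. Any other iteration gives
\[
W_{k+1}=h_{k+1}\le\theta^Th_k+2\varepsilon_k\le\theta W_k+2\varepsilon_k .
\]
Hence $\E W_{k+1}\le\theta\,\E W_k+2S(1-\kappa)^{k+1}$ for all $k$. Since $(1-\kappa)/\theta\le\sqrt{1-\kappa}\le1-\kappa/2$, we obtain
\[
\theta^{-k}\,\E W_{k+1}\le h_1+2S\sum_{j\ge1}(1-\kappa/2)^j\le h_1+4S/\kappa .\qedhere
\]
\end{proof}

\noindent The arguments for Corollaries \ref{as} and \ref{count} now show that PSFW converges linearly almost surely, and that it needs $O(\epsilon^{-2T})$ stochastic gradients.

\medskip\noindent\textbf{Line search.} Both theorems remain true when $\gamma$ minimizes $F(\bx+t\bd)$ or $F^\kk(\bx+t\bd)$ over $t\in[0,\gm]$. In the second case $S$ is replaced by $sD(1+\sqrt{N|V|})$. To see this, note that after Lemma \ref{noise} we used only that $Q$ is convex, that $Q(0)=0$, and that $\gamma$ minimizes $Q$ on $[0,\gm]$. So it suffices to verify Lemma \ref{noise} for the appropriate $Q$.

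For $Q(t)=F(\bx+t\bd)-F(\bx)$, take $\varepsilon_k=D\norm{\bg-\nabla F(\bx)}$. Then \eqref{model} follows from the descent lemma, \eqref{descent} is trivial, and $\E\varepsilon_k\le sD/\sqrt{m^\kk}$.

For $Q(t)=F^\kk(\bx+t\bd)-F^\kk(\bx)$, inequality \eqref{model} again follows from the descent lemma. The endpoint $\bx+\gm\bd$ belongs to a set $Z\subset\cP$ that is determined before the batch is drawn. This set has at most $|V|+N\le N|V|$ points in ASFW, and at most $N|V|$ points in PSFW. Put
\[
I(\bz)=\int_0^1\norm{(\nabla F^\kk-\nabla F)(\bx+t(\bz-\bx))}\,dt,\qquad
\varepsilon_k=D\norm{\bg-\nabla F(\bx)}+D\Big(\sum_{\bz\in Z}I(\bz)^2\Big)^{1/2}.
\]
Integrating $\nabla F-\nabla F^\kk$ along the step gives $h_{k+1}-h_k-Q(\gamma)\le\gm\norm{\bd}\,I(\bx+\gm\bd)$, so \eqref{descent} follows from \eqref{length}. Given the earlier batches, Jensen's inequality shows that each $I(\bz)^2$ has expectation at most $s^2/m^\kk$. Therefore $\E\varepsilon_k\le sD(1+\sqrt{N|V|})/\sqrt{m^\kk}$, as required.

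\section{Conclusion and Future Work}

The linear convergence of ASFW and PSFW follows from one pathwise alternative, Lemma \ref{step}, together with a bounded weight that pays for the steps that do not contract. Two questions remain. Our sampling error enters linearly, and an equally short argument in which it enters quadratically might reduce the number of stochastic gradients in ASFW to $O(1/\epsilon)$. The factor $|V|!$ for PSFW comes only from the count of swap steps, and a better bound on the length of an exceptional run would improve Theorem \ref{psfw} directly.

\end{document}
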